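# Federated Projected SGD without a Drift Lemma: A Short Proof of the FedLore Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated low-rank training lets each client take several gradient steps inside a subspace before the server averages. Liu (2026) bounded the stationarity of this scheme, both for client-specific subspaces (Local GaLore) and for a shared one (FedLore). That proof solves a recursion for client drift along virtual trajectories, and repeats the analysis to sharpen the shared case. We give a proof in which drift is never solved for. We move each client's round-start heterogeneity into its noise and compare the remaining direction with that client's projection of the global gradient. The result is a deterministic descent inequality with a three-step proof. Its expectation yields the client-specific, shared and coverage-free bounds together. No assumption is strengthened and no constant is worse. The stepsize condition $L\gamma K\le\mu/16$ relaxes to $L\gamma K\le1/3$, independently of the coverage constant $\mu$.

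## 1 Introduction

Federated learning saves communication by letting clients take several steps between aggregations (McMahan et al., 2017). Gradient projection saves optimizer memory by confining each step to a low-rank subspace (Zhao et al., 2024). Liu (2026) analyzed the combination. If the subspaces retain a fraction $\mu$ of the global gradient's energy, the averaged squared gradient norm is $O(T^{-1/2})$, up to a bias term that disappears when the subspace is shared.

The proof follows the usual route for heterogeneous clients. It gives every client a virtual trajectory, solves a recursion for the distance of these trajectories from the server model, and absorbs the solution into a descent inequality. A sharper theorem for shared subspaces requires a second drift estimate and a second descent argument. We ask: *can the descent inequality pay for local movement directly?*

It can, once each local direction is split at the right place. Let $W$ be the server model, $G$ the global gradient at $W$, and $\Pi_i$ the projector of client $i$. At a local iterate $Y$, a stochastic gradient $g=\nabla f_i(Y)+\varepsilon$ satisfies
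$$
\Pi_i g=\underbrace{\Pi_i\big(G+\nabla f_i(Y)-\nabla f_i(W)\big)}_{u}
+\underbrace{\Pi_i\big(\nabla f_i(W)-G+\varepsilon\big)}_{z}.
$$
The first part is within $L\|Y-W\|$ of $\Pi_iG$, and the movement it causes is paid for by a term $-\frac12\|u\|^2$ already present in $-\langle G,u\rangle$. The second part is a fixed matrix plus a martingale difference, so its moments need no information about the trajectory.

**Contributions.**

- We prove a pathwise descent inequality for one round, valid for arbitrary projectors, participating sets and gradient errors.
- We deduce the main result of Liu (2026), Theorems 1 and 2 there, together with its general-stepsize form, Theorem 4 there. The proof uses no drift recursion and no virtual trajectories.
- The same inequality contains the separately proved shared-projection bound, Theorem 5 there. It also extends the $\mu$-free stepsize of that theorem to client-specific projectors.

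## 2 Related Work

**Local SGD.** The closest proof technique is that of Zhou and Cong (2018), whose workers all optimize the same objective. They cancel within-round movement against negative squared-gradient terms in the descent inequality, and we take this idea from them. Analyses for heterogeneous clients typically prove a separate drift lemma (Karimireddy et al., 2020; Wang et al., 2020). The recent analysis of Wang et al. (2026), under weaker noise and heterogeneity assumptions, also uses a drift lemma and virtual trajectories.

**Corrected gradients.** The expression $G+\nabla f_i(Y)-\nabla f_i(W)$ is the SVRG correction (Johnson and Zhang, 2013). Corrections of this type are built into SCAFFOLD (Karimireddy et al., 2020) and FedLin (Mitra et al., 2021). We use it only in the analysis of the uncorrected algorithm. Our contribution is to combine it, client by client, with the cancellation above. We know of no earlier proof of the present bounds along these lines.

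**Federated gradient projection.** Peng et al. (2026) and He et al. (2026) analyze federated methods with random subspaces. The model, the coverage condition, the aggregation bias and its dispersion bound used below are due to Liu (2026). Treating a bias as an additive error is standard (Ajalloeian and Stich, 2020).

## 3 Why the Direct Cancellation Fails under Heterogeneity

**Problem setup.** The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^{m\times n}$, with $N\ge2$. Norms and inner products are Frobenius, except for the operator norm $\|\cdot\|_2$. The initial model $W^0$ is deterministic.

Round $t$ begins with a $\sigma$-field $\mathcal F_t$ that contains the past and determines $W^t$ and the orthogonal projectors $\Pi_1^t,\dots,\Pi_N^t$. Given $\mathcal F_t$, the set $\mathcal S_t$ is uniform among sets of $S$ clients. With a deterministic stepsize $\gamma_t>0$ and $K\ge1$ local steps, the iteration is
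$$
W_i^{t,0}=W^t,\qquad
W_i^{t,k+1}=W_i^{t,k}-\gamma_t\Pi_i^tg_i^{t,k},\qquad
W^{t+1}=\frac1S\sum_{i\in\mathcal S_t}W_i^{t,K},
\tag{1}
$$
for $i\in\mathcal S_t$ and $0\le k<K$. This is Local GaLore-SGD. FedLore-SGD is the case $\Pi_i^t=\Pi^t$ for all $i$. Our $\gamma$ and $\mu$ are $\eta\alpha$ and $\mu_P$ in the main text of Liu (2026). Put
$$
G_t=\nabla f(W^t),\qquad d_i^t=\nabla f_i(W^t)-G_t,\qquad A_t=\frac1N\sum_i\Pi_i^t.
$$
Since $\sum_id_i^t=0$, the aggregation bias has two equal forms:
$$
b_t=\frac1N\sum_i(\Pi_i^t-A_t)d_i^t=\frac1N\sum_i\Pi_i^td_i^t.
$$

**The obstacle.** The cancellation rests on the polarization identity
$$
-\langle a,u\rangle=-\tfrac12\|a\|^2-\tfrac12\|u\|^2+\tfrac12\|u-a\|^2 .
$$
If $u$ is a raw local gradient and $a=G_t$, the last term is $\frac12\|d_i^t\|^2$ already at the first step, however small the stepsize. If $u$ is the average of the local gradients, the negative term controls only that average, and not the movement of individual clients.

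## 4 Descent via Recentered Local Directions

We keep the comparison client by client, but first remove $d_i^t$. Fix a round and drop its index. With $\varepsilon_i^k=g_i^k-\nabla f_i(W_i^k)$, define
$$
u_i^k=\Pi_i\big(\nabla f_i(W_i^k)-d_i\big),\qquad z_i^k=\Pi_i\big(d_i+\varepsilon_i^k\big).
$$
Then
$$
\Pi_ig_i^k=u_i^k+z_i^k,\qquad
u_i^k-\Pi_iG=\Pi_i\big(\nabla f_i(W_i^k)-\nabla f_i(W)\big).
\tag{2}
$$
Polarization with $a=\Pi_iG$ and $u=u_i^k$ now leaves an error caused only by local movement. It also produces a negative square for every client and every step.

## 5 Theoretical Analysis

The assumptions are those of Liu (2026). Let $\mathcal H_{t,k}$ be generated by $\mathcal F_t$, $\mathcal S_t$ and the oracle draws of round $t$ before step $k$.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, with $L>0$, and $f^\star=\inf f>-\infty$.

**Assumption 2 (Oracle).** Given $\mathcal H_{t,k}$, each error $\varepsilon_i^{t,k}$ has mean zero and second moment at most $\sigma^2$. For $i\ne j$, the product $\langle\Pi_i^t\varepsilon_i^{t,k},\Pi_j^t\varepsilon_j^{t,k}\rangle$ has conditional mean zero.

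**Assumption 3 (Heterogeneity).** Almost surely, $\frac1N\sum_i\|d_i^t\|^2\le\zeta^2$ for every $t$.

**Assumption 4 (Coverage).** For some $\mu\in(0,1]$, almost surely $\langle G_t,A_tG_t\rangle\ge\mu\|G_t\|^2$ for every $t$.

Write $\Delta=f(W^0)-f^\star$, $h_t=K\gamma_t$, $x_t=Lh_t$, and
$$
\omega_S=\frac{N-S}{S(N-1)},\qquad
V=\omega_S\zeta^2+\frac{\sigma^2}{SK},\qquad
D_t=L^2\gamma_t^2\left(\frac{(K-1)(2K-1)}6\zeta^2+\frac{K-1}2\sigma^2\right).
$$
For a constant stepsize we omit the subscript and set
$$
\mathcal Q_T=\frac4\mu\left(\frac\Delta{hT}+xV+D\right).
$$

**Theorem 1 (Local GaLore-SGD).** *Let Assumptions 1–4 hold, with a constant stepsize such that $x\le1/3$. Put $\bar v_T=\frac1T\sum_{t<T}\mathbb E\|A_t-A_t^2\|_2$. For every $T\ge1$,*
$$
\frac1T\sum_{t<T}\mathbb E\|G_t\|^2
\le\mathcal Q_T+\frac{16}{3\mu^2T}\sum_{t<T}\mathbb E\|b_t\|^2
\le\mathcal Q_T+\frac{16\zeta^2}{3\mu^2}\bar v_T.
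$$

**Theorem 2 (FedLore-SGD).** *If in addition the projectors are shared, then $b_t=0$ and*
$$
\frac1T\sum_{t<T}\mathbb E\|G_t\|^2\le\tfrac12\mathcal Q_T.
$$

**Theoretical interpretation.** Take $\gamma=c/(LK\sqrt T)$ with $0<c\le1/3$. Since $D\le x^2(\zeta^2/3+\sigma^2/(2K))$,
$$
\mathcal Q_T\le
\frac{4L\Delta}{\mu c\sqrt T}+\frac{4c^2\zeta^2}{3\mu T}+\frac{2c^2\sigma^2}{\mu KT}+\frac{4cV}{\mu\sqrt T}
=O(T^{-1/2}).
$$
Theorems 1 and 2 of Liu (2026) require $c\le\mu/16$. They have the bias coefficient $8$ in place of $16/3$, and the remainder
$$
\mathcal R_T=
\frac{4L\Delta}{\mu c\sqrt T}+\frac{40c^2\zeta^2}{3\mu^2T}+\frac{12c^2\sigma^2}{\mu^2KT}+\frac{4cV}{\mu\sqrt T}.
$$
Comparing term by term gives $\mathcal Q_T\le\mathcal R_T$, so both theorems follow.

Liu's general-stepsize Theorem 4 assumes $x\le\mu/16$. It replaces our term $4D/\mu$ by $8(a_K\zeta^2+e_K\sigma^2)/\mu^2$, where
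$$
a_K=\tfrac56L^2\gamma^2(K-1)(2K-1),\qquad e_K=\tfrac32L^2\gamma^2(K-1).
$$
As $D=\frac15a_K\zeta^2+\frac13e_K\sigma^2$, that theorem follows as well.

**A guarantee without coverage.** Both results are consequences of the following bound.

**Theorem 3.** *Let Assumptions 1–3 hold, let $x_t\le1/3$ for all $t$, and put $\Lambda_T=\sum_{t<T}h_t$. For arbitrary projectors,*
$$
\frac1{\Lambda_T}\sum_{t<T}h_t\,\mathbb E\Big[\tfrac12\langle G_t,A_tG_t\rangle+\langle G_t,b_t\rangle-x_t\|b_t\|^2\Big]
\le\frac1{\Lambda_T}\Big(\Delta+\sum_{t<T}h_t(x_tV+D_t)\Big).
\tag{3}
$$

For shared projectors, the bracket on the left equals $\frac12\|\Pi^tG_t\|^2$. This gives the projected-stationarity bound in Liu's Theorem 5, which assumes $x_t\le1/8$ and has the larger quantity $2(a_K\zeta^2+e_K\sigma^2)$, evaluated at $\gamma_t$, in place of $D_t$. Its two full-gradient conclusions follow on substituting either the identity $\|G_t\|^2=\|\Pi^tG_t\|^2+\|(I-\Pi^t)G_t\|^2$ or the expected-coverage hypothesis $\mathbb E\|\Pi^tG_t\|^2\ge\mu\,\mathbb E\|G_t\|^2$.

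Appendix A contains the complete proofs.

## 6 Conclusion

Once heterogeneity is grouped with the noise, one deterministic inequality gives the convergence bounds for both shared and client-specific projections. Probability enters only through the moments of sums of $z_i^k$. As in Liu (2026), the results concern projected SGD rather than Adam, and coverage is a hypothesis on the subspace selection rule.

## Appendix A: Convergence under Partial Participation

### A.1 Auxiliary estimates

Fix a round, use the notation of Section 4, and call the next server model $W^+$. Let $\operatorname{av}$ denote the average over the $SK$ pairs $(i,k)$ with $i\in\mathcal S$ and $0\le k<K$. Put $\bar u=\operatorname{av}u_i^k$ and $\bar z=\operatorname{av}z_i^k$.

**Lemma 1 (Pathwise descent).** *If Assumption 1 holds and $x\le1/3$, every realization of the round satisfies*
$$
\frac{f(W^+)-f(W)}h\le
-\tfrac12\operatorname{av}\|\Pi_iG\|^2-\langle G,\bar z\rangle+x\|\bar z\|^2
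+L^2\gamma^2\operatorname{av}\Big\|\sum_{j<k}z_i^j\Big\|^2 .
$$

*Proof.* By (1) and (2), $W^+=W-h(\bar u+\bar z)$. Smoothness of $f$ and the bound $\frac12\|\bar u+\bar z\|^2\le\operatorname{av}\|u_i^k\|^2+\|\bar z\|^2$ give
$$
\frac{f(W^+)-f(W)}h\le
-\operatorname{av}\langle G,u_i^k\rangle-\langle G,\bar z\rangle
+x\operatorname{av}\|u_i^k\|^2+x\|\bar z\|^2.
\tag{4}
$$
Because $u_i^k=\Pi_iu_i^k$, we have $\langle G,u_i^k\rangle=\langle\Pi_iG,u_i^k\rangle$, and so
$$
-\langle G,u_i^k\rangle=-\tfrac12\|\Pi_iG\|^2-\tfrac12\|u_i^k\|^2+\tfrac12\|u_i^k-\Pi_iG\|^2.
\tag{5}
$$
By (2), $\|u_i^k-\Pi_iG\|\le L\|W_i^k-W\|=L\gamma\|\sum_{j<k}(u_i^j+z_i^j)\|$. Cauchy–Schwarz therefore gives
$$
\tfrac12\|u_i^k-\Pi_iG\|^2\le\frac{x^2}K\sum_{j<K}\|u_i^j\|^2+L^2\gamma^2\Big\|\sum_{j<k}z_i^j\Big\|^2.
\tag{6}
$$
Insert (5) and (6) into (4). The total coefficient of $\operatorname{av}\|u_i^k\|^2$ is $x+x^2-\frac12<0$, so this term can be discarded. ∎

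Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Lemma 2 (Moments of the perturbation).** *Under Assumptions 2 and 3,*
$$
\mathbb E_t\bar z=b,\qquad
\mathbb E_t\|\bar z\|^2\le\|b\|^2+V,\qquad
L^2\gamma^2\,\mathbb E_t\operatorname{av}\Big\|\sum_{j<k}z_i^j\Big\|^2\le D.
$$

*Proof.* Put $y_i=\Pi_id_i$, so that $\frac1N\sum_iy_i=b$ and $\frac1N\sum_i\|y_i\|^2\le\zeta^2$.

First condition on $\mathcal F_t$ and $\mathcal S$. The matrices $z_i^k-y_i=\Pi_i\varepsilon_i^k$ are centered, with second moments at most $\sigma^2$. They are pairwise uncorrelated: by assumption at equal steps, and by conditioning on $\mathcal H_{t,k}$ for the later step $k$ otherwise. Hence $\bar z$ has mean $y_{\mathcal S}=\frac1S\sum_{i\in\mathcal S}y_i$ and second moment at most $\|y_{\mathcal S}\|^2+\sigma^2/(SK)$. Likewise, $\sum_{j<k}z_i^j$ has second moment at most $k^2\|y_i\|^2+k\sigma^2$.

Now average over $\mathcal S$. Each client is selected with probability $S/N$. This gives the first claim, and also the third, since $D=\frac{L^2\gamma^2}K\sum_{k<K}(k^2\zeta^2+k\sigma^2)$. Each pair of distinct clients is selected with probability $\frac{S(S-1)}{N(N-1)}$, which gives the usual sampling identity
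$$
\begin{aligned}
\mathbb E_t\|y_{\mathcal S}\|^2
&=\frac1{SN}\sum_i\|y_i\|^2+\frac{S-1}{SN(N-1)}\Big(N^2\|b\|^2-\sum_i\|y_i\|^2\Big)\\
&=(1-\omega_S)\|b\|^2+\frac{\omega_S}N\sum_i\|y_i\|^2 .
\end{aligned}
$$
This is at most $\|b\|^2+\omega_S\zeta^2$, proving the second claim. ∎

### A.2 Proof of the convergence theorems

The gradients grow at most linearly and the errors are square integrable. By induction all iterates are square integrable, so every expectation below is finite.

*Proof of Theorem 3.* Apply $\mathbb E_t$ to Lemma 1. Use Lemma 2 and the identity $\mathbb E_t\operatorname{av}\|\Pi_i^tG_t\|^2=\langle G_t,A_tG_t\rangle$ to obtain
$$
\tfrac12\langle G_t,A_tG_t\rangle+\langle G_t,b_t\rangle-x_t\|b_t\|^2
\le\frac{f(W^t)-\mathbb E_tf(W^{t+1})}{h_t}+x_tV+D_t .
$$
Multiply by $h_t$, take expectations and sum over $t<T$. The objective values telescope to at most $\Delta$. Dividing by $\Lambda_T$ gives (3). ∎

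*Proof of Theorem 1.* For a constant stepsize, the right side of (3) is $\frac\mu4\mathcal Q_T$. Young's inequality gives $\langle G_t,b_t\rangle\ge-\frac\mu4\|G_t\|^2-\frac1\mu\|b_t\|^2$. By coverage and $x\le\frac1{3\mu}$, the bracket on the left of (3) is then at least
$$
\frac\mu4\|G_t\|^2-\frac4{3\mu}\|b_t\|^2.
$$
This proves the first inequality.

For the second we use Liu's Cauchy–Schwarz argument, with $t$ suppressed. Idempotence gives $\frac1N\sum_i(\Pi_i-A)^2=A-A^2$, so
$$
\|b\|^2=\frac1N\sum_i\langle(\Pi_i-A)b,d_i\rangle
\le\zeta\,\langle b,(A-A^2)b\rangle^{1/2}
\le\zeta\,\|A-A^2\|_2^{1/2}\|b\|.
$$
Thus $\|b\|^2\le\zeta^2\|A-A^2\|_2$. ∎

*Proof of Theorem 2.* Shared projectors give $b_t=\Pi^t\big(\frac1N\sum_id_i^t\big)=0$. By coverage, the bracket on the left of (3) is at least $\frac\mu2\|G_t\|^2$, while the right side of (3) is $\frac\mu4\mathcal Q_T$. ∎
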